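\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\best}{\hat f_{\mathrm{best}}}
\newcommand{\stack}{\hat f_{\mathrm{stack}}}
\newcommand{\free}{\hat f_{\mathrm{free}}}
\newcommand{\blend}{\hat f_{\mathrm{blend}}}
\newcommand{\safe}{\hat f_{\mathrm{safe}}}
\newcommand{\switch}{\hat f_{\mathrm{switch}}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}
\title{The Price of Dominating Model Selection\\ with Stacked Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stack of nested least-squares regressions can have smaller risk than the model selected by AIC or BIC, whatever the regression function. The stack for which Chen, Klusowski and Tan proved this ignores all models larger than the selected one, and they conjectured that the restriction is unnecessary. We determine how far it can be relaxed. Let $\lambda$ be the penalty per dimension and $p$ the largest difference between consecutive model dimensions. We show that every estimator that dominates the selected model must, for some signal, lose order $\lambda p\sigma^2/n$ to the unrestricted stack, up to an additive logarithmic term. A stack computable in linear time matches this bound for every nested family whose largest model has dimension at least five. When all gaps are at least five and the largest is large, we find the exact constant. For AIC and many equally spaced models it is $2(1-\log 2)$. Thus large gaps are the obstacle to combining dominance with an oracle inequality. With bounded gaps, the two can be combined at a cost of $O(\sigma^2\log(n)/n)$.
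\end{abstract}

\section{Introduction}

An analyst who has fitted regression models $\hat\mu_1,\dots,\hat\mu_M$ can keep the one favored by AIC or BIC, or can follow \citet{wolpert} and \citet{breiman} and form a stack $\sum_k\hat\alpha_k\hat\mu_k$ with nonnegative weights. Two guarantees would make the second choice compelling:
\begin{enumerate}
\item[(i)] The stack has smaller risk than the selected model for every regression function.
\item[(ii)] The stack does almost as well as the best nonnegative combination of the models.
\end{enumerate}
For nested regressions, \citet{ckt} proved both, but for different stacks. Their stack for (i) is truncated at the selected model and requires consecutive dimensions to differ by at least three. Their stack for (ii) is unrestricted. In their Section 6 they describe the truncation as artificial, and conjecture that removing it gives a larger model that predicts better.

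We ask how much of (ii) is compatible with (i). We call the unavoidable loss the \emph{price of dominance}, and show that it is governed by the largest gap between consecutive dimensions. Just below a large gap, the selected model is exponentially unlikely to overfit. An estimator that matches this performance must also discard signals that are easy to detect. This yields a lower bound for all estimators, whether or not they are stacks.

We then construct two stacks that use models beyond the selected one and still dominate it. The first attains the lower bound with the exact constant. The second attains its order, up to an additive logarithm, without any separation between the models. For bounded gaps, this lowers the worst-case loss to the unrestricted stack from order $d_M\sigma^2/n$ to order at most $(\lambda+\log d_M)\sigma^2/n$, where $d_M$ is the largest dimension.

The main difficulty is that an estimator which reaches beyond the selected model must pay for doing so at every signal, with no remainder term. We handle this by rescaling the pools of the underlying isotonic regression, an operation that leaves the pools themselves unchanged.

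\section{Preliminaries}

We observe $y_i=f(\mathbf x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with fixed design points, known $\sigma$, and independent standard normal errors. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the empirical norm and inner product, normalized by $1/n$, and let $|\cdot|$ be the Euclidean norm. Risks are measured in units of $\sigma^2/n$:
\[
r_f(\hat f)=(n/\sigma^2)\,\E\big[\|\mathbf f-\hat{\mathbf f}\|^2\big].
\]
The letter $C$ denotes a positive universal constant that may change between occurrences.

\subsection{Nested Regression Models}

Let $\hat\mu_k$ be the least-squares fit on $\mathcal A_k$, where $\{0\}=\mathcal A_0\subset\cdots\subset\mathcal A_M$ are fixed subspaces of dimensions $0=d_0<\dots<d_M$. The data-selected best single model is $\best=\hat\mu_{\hat m}$, where $\hat m$ is the smallest minimizer of $\|\mathbf y-\hat{\boldsymbol\mu}_k\|^2+\lambda\sigma^2d_k/n$ over $0\le k\le M$. AIC has $\lambda=2$ and BIC has $\lambda=\log n$. We write
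\[
d=d_M,\qquad p_k=d_k-d_{k-1},\qquad p=\max_kp_k,\qquad \kappa=\log(\lambda d),
\]
and assume throughout that $\lambda\ge2$ and $d\ge5$.

In an orthonormal basis $\{\psi_l\}$ adapted to the subspaces, the coefficients $\sqrt n\langle\mathbf y,\boldsymbol\psi_l\rangle/\sigma$ form a vector $Y=\theta+z$ with $z\sim\mathcal N(0,\mathbf I_d)$. \emph{Block} $k$ consists of the $p_k$ coordinates added by model $k$. We denote it by $Y_k$ and put $S_k=|Y_k|^2$. A stack multiplies block $k$ by $c_k=\sum_{j\ge k}\alpha_j$. Its weights are nonnegative with sum at most one exactly when $1\ge c_1\ge\dots\ge c_M\ge0$.

\subsection{Runs and Pools}

A \emph{run} $B$ is a set of consecutive blocks. It has $D_B$ coordinates and \emph{level} $v_B=|Y_B|^2/D_B$. The index $\hat m$ is characterized by two properties: every run ending at $\hat m$ has level above $\lambda$, and every run starting at $\hat m+1$ has level at most $\lambda$. In particular, $\sum_{k>\hat m}S_k\le\lambda d$.

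The nonincreasing isotonic regression of $S_k/p_k$ with weights $p_k$ is
\begin{equation}\label{eq:iso}
\hat v_k=\max_{i\ge k}\min_{j<k}\frac{S_{j+1}+\dots+S_i}{d_i-d_j}.
\end{equation}
Its \emph{pools} are the maximal runs on which it is constant, and its value on a pool is the level of that pool. A partition into runs is the partition into pools if and only if the levels strictly decrease and no initial segment of a run has a higher level than the run itself \citep{barlow}. Moreover, $k\le\hat m$ if and only if $\hat v_k>\lambda$ \citep[Theorem 5.2]{ckt}.

\subsection{The Gap Functional}

For $v\ge1$, let
\[
I(v)=\frac{v-1-\log v}{2},\qquad G(v)=\frac{(v-1)^2}{v}.
\]
On a run of level $v$, the log-likelihood ratio against pure noise is $I(v)$ per coordinate, and the estimated cost of discarding the run instead of shrinking it is $G(v)$ per coordinate. Put $\Phi(L,D)=D\,G(I^{-1}(L/D))$ and
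\begin{equation}\label{eq:Pi}
\Pi=\max_{1\le k\le M}\Phi\big(p_kI(\lambda),\,d-d_{k-1}\big).
\end{equation}
Since $G'(v)/I'(v)=2(1+1/v)$, the function $\Phi(\cdot,D)$ is concave, vanishes at zero, and has slope between $2$ and $4$. Also, $I(\lambda)/\lambda$ increases from $I(2)/2>0.076$ to $1/2$. Hence
\begin{equation}\label{eq:order}
2L\le\Phi(L,D)\le4L,\qquad 0.15\,\lambda p\le\Pi\le2\lambda p.
\end{equation}

\section{Learning the Stacking Weights}

\subsection{Truncated and Free Stacks}

The \emph{free stack} $\free$ minimizes Mallows's criterion over nonnegative weights. Its multipliers are $\hat c_k=(1-1/\hat v_k)_+$. The \emph{truncated stack} $\stack$ has multipliers $\hat c_k\one(k\le\hat m)$. These are the estimators of \citet{ckt} with shrinkage parameter $\tau=1$ and with penalty $1$ and $\lambda$, respectively. Their Theorem 4.1 shows that $\stack$ has smaller risk than $\best$ when all $p_k\ge4$. Their Theorem 8.1 states that
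\begin{equation}\label{eq:oracle}
r_f(\free)\le r_f^*+4\,\E\|\hat{\boldsymbol\alpha}\|_{\ell_0}\le r_f^*+4M,
\qquad r_f^*=\min_{\boldsymbol\alpha\ge\mathbf 0}r_f\Big(\sum_k\alpha_k\hat\mu_k\Big),
\end{equation}
where $\|\hat{\boldsymbol\alpha}\|_{\ell_0}$ counts the nonzero weights of $\free$.

\subsection{Stacking via Blending}

The two stacks differ only on pools with $1<v_B\le\lambda$, which we call \emph{marginal}. Let $N$ be the number of marginal pools and let $\ell=\sum D_BI(v_B)$, summed over them. If $N=0$, set $\blend=\stack$. Otherwise, put
\[
\pi_k=\Pb\big(\lambda p_k<\chi^2_{p_k}\le\lambda p_k+1\big),\qquad L_m=\log\big(32\lambda M^2d/\pi_{m+1}\big),
\]
and define
\begin{equation}\label{eq:blend}
\begin{gathered}
\blend=(1-\omega)\stack+\omega\free,\\
\omega=\min\Big\{1,\frac{2q}{1+q}\Big\},\qquad
q=\exp\Big\{\big(\sqrt\ell-\sqrt{2N}\big)_+^2-L_{\hat m}\Big\}.
\end{gathered}
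\end{equation}
The larger models thus gain weight gradually as the evidence for them accumulates. The evidence required depends on the gap that follows the selected model.

\subsection{Stacking via Switching}

For small gaps we replace $\stack$ by a more cautious default. If $d_m\ge5$, let $J_m$ be the shortest run that ends at $m$ and has at least five coordinates. Obtain $\safe$ from $\best$ by multiplying the blocks in $J_{\hat m}$ by $1-|Y_{J_{\hat m}}|^{-2}$. If $d_{\hat m}<5$, let $\safe=\best$. For a constant $K$, define
\begin{equation}\label{eq:switch}
\switch=\begin{cases}\free,&Q>K(\lambda p+\log d),\\ \safe,&\text{otherwise},\end{cases}
\qquad Q=\frac n{\sigma^2}\|\free-\best\|^2.
\end{equation}
Both new stacks have nonnegative weights with sum at most one. Given the $S_k$, both take $O(M)$ operations using the pool adjacent violators algorithm.

\section{Main Results}

We say that $\hat f$ \emph{dominates} $\best$ if $r_f(\hat f)\le r_f(\best)$ for all $f$. Our first result shows that dominance costs essentially $\Pi$, whether the benchmark is the oracle or the free stack. It places no restriction on the form of the estimator.

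\begin{theorem}\label{thm:lower}
Let $\underline\Pi=\max\{(1-Cp^{-1/3})\Pi,\ \Pi/C-C\}$ for a sufficiently large universal constant $C$. Every estimator $\hat f$ that dominates $\best$ satisfies
\[
\sup_f\big\{r_f(\hat f)-r_f^*\big\}\ge\underline\Pi,
\qquad
\sup_f\big\{r_f(\hat f)-r_f(\free)\big\}\ge\underline\Pi-2\log(ed).
\]
\end{theorem}

The blended stack shows that the leading constant cannot be increased.

\begin{theorem}\label{thm:blend}
Suppose $p_k\ge5$ for all $k$. Then $r_f(\blend)<r_f(\best)$ for every $f$. If also $\eta:=\lambda\kappa/p\le1$, then for every $f$,
\[
r_f(\blend)\le r_f(\free)+(1+C\eta^{1/4})\,\Pi.
\]
\end{theorem}

The switched stack needs neither hypothesis. In particular, it applies when variables enter one at a time.

\begin{theorem}\label{thm:switch}
There are universal constants $K$ and $C$ such that, for every $f$,
\[
r_f(\switch)<r_f(\best)
\qquad\text{and}\qquad
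r_f(\switch)\le r_f(\free)+C(\lambda p+\log d).
\]
\end{theorem}

Define the price of dominance as $\Delta=\inf_{\hat f}\sup_f\{r_f(\hat f)-r_f(\free)\}$, where $\hat f$ ranges over all estimators that dominate $\best$. Define $\Delta^*$ likewise, with $r_f^*$ in place of $r_f(\free)$. The three theorems, together with \eqref{eq:order} and \eqref{eq:oracle}, give the following.

\begin{corollary}\label{cor}
For every nested family with $d\ge5$,
\[
\lambda p/C-C\log d\le\Delta\le C(\lambda p+\log d).
\]
Along any sequence of problems with all gaps at least five and $\eta\to0$, we have $\Delta/\Pi\to1$. If in addition $M=o(\lambda p)$, then $\Delta^*/\Pi\to1$.
\end{corollary}

\begin{remark}
For equal gaps, the maximum in \eqref{eq:Pi} is attained at $k=1$. The ratio $\Pi/p$ increases from $(\lambda-1)^2/\lambda$ at $M=1$ to $2(\lambda-1-\log\lambda)$ as $M\to\infty$. For AIC these values are $1/2$ and $2(1-\log2)\approx0.614$. If the dimensions double at each step, as with wavelet resolution levels, then $\Pi$ is of order $\lambda d$, although the remainder in \eqref{eq:oracle} is only $O(\log d)$.
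\end{remark}

\begin{remark}
By \eqref{eq:null} below, the risk of $\best$ at $f=0$ is less than $50\lambda d_1e^{-d_1I(\lambda)}$. The explicit bound in Theorem 4.1 of \citet{ckt} promises an improvement proportional to $d_1$ at that point, so it cannot hold with a universal constant. Its proof does not account for the event $\hat m=0$. This does not affect their claim of strict dominance, and we do not use the explicit bound.
\end{remark}

The upper bounds rest on three steps. First, we bound from below the risk saved by shrinking inside the selected model, uniformly in $f$ (Lemma \ref{lem:slack}). This saving can be exponentially small in the next gap, and it has to cover all harm done outside the selected model. Second, we rescale the pools to obtain one-sided versions of Stein's identity (Lemma \ref{lem:stein}). They remain valid although $\omega$ jumps when two pools merge, and the same rescaling controls $N$. Third, we prove a maximal inequality for monotone multipliers whose remainder does not depend on the signal (Lemma \ref{lem:dev}).

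\subsection{Connections to Constrained Risk Inequalities}

The tension between doing very well at one point and doing well everywhere goes back to \citet{hodges} and \citet{bickel}. The change of measure in our lower bound follows the idea of the constrained risk inequality of \citet{brownlow}. Here dominance imposes a constraint at every model. The least favorable alternative spreads its energy over \emph{all} later coordinates, and not only over the next block, which is why $d-d_{k-1}$ appears in \eqref{eq:Pi}.

Improving a pretest estimator by James--Stein shrinkage, as $\safe$ does, is due to \citet{sclove}. The first inequality in Lemma \ref{lem:stein} reflects the positivity of the search degrees of freedom \citep{tibshirani}, which \citet{ckt} also exploit. The weight $\omega$ has an analogue in online prediction, where \citet{kapralov} use a gradually increasing bet to keep the loss against a default strategy exponentially small.

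\section{Size of the Stacked Model}

The simplest way to enlarge the stack is to drop the truncation. Section 7 of \citet{ckt} proposes another, which adds $4(\sigma^2/n)\|\boldsymbol\alpha\|_{\ell_0}$ to Mallows's criterion. Neither preserves dominance, while keeping the truncation is expensive.

\begin{proposition}\label{prop}
Fix $p$ and $\lambda$, let $d_k=kp$, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] At $f=0$, the risk of $\best$ stays bounded, while the risks of $\free$ and of the $\ell_0$-penalized stack tend to infinity.
\item[(ii)] Fix $1<v<\lambda$, and take $f\in\mathcal A_M$ with every coordinate of $\theta$ equal to $\sqrt{v-1}$. Every estimator with values in $\mathcal A_{\hat m}$ has risk at least $(v-1)d-O(1)$. In contrast, $r_f(\switch)\le(v-1)d/v+O(\sqrt d)$.
\end{enumerate}
\end{proposition}

If the conjecture of \citet{ckt} is read as a claim about every $f$, it therefore fails for both of their untruncated stacks. For bounded gaps, Theorem \ref{thm:switch} establishes a modified version. A larger stack does dominate $\best$, and its risk can be smaller than that of any truncated stack by a factor arbitrarily close to $\lambda$. At the other extreme, when $M=1$, we have $\Pi=dG(\lambda)$. This is the full cost of discarding a block of level $\lambda$, so no dominating estimator avoids the cost of truncation.

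\section{Relationship to Aggregation and Oracle Inequalities}

The free stack is a monotone shrinkage estimator of the kind studied by \citet{beran} and \citet{ma}. It is also Mallows model averaging \citep{hansen} with the null model included. \citet{ply} prove finite-sample oracle inequalities for nested Mallows averaging. \citet{peng} shows that Mallows averaging attains the minimax rate for convex aggregation of affine estimators, and \citet{bellec} match the best single ordered smoother up to $O(\sigma^2/n)$. \citet{cui} characterize when the averaging oracle improves substantially on the selection oracle.

All of these benchmarks are oracles, and the resulting bounds do not imply dominance over $\best$. Theorem \ref{thm:lower} shows that the two aims can be incompatible: an estimator that is always within less than $\underline\Pi$ of $r_f^*$ must lose to $\best$ somewhere. Conversely, Theorem \ref{thm:switch} compares $\switch$ with $\free$ at each $f$. Every risk bound for the free stack, including \eqref{eq:oracle}, therefore holds for a stack that dominates $\best$ once $C(\lambda p+\log d)$ is added.

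\section{Discussion and Conclusion}

Dominance over model selection has a price, and the largest gap between the models determines it. For finely spaced models, one can dominate AIC or BIC and keep the performance of unrestricted stacking up to $O(\sigma^2\log(n)/n)$. For coarsely spaced models this is impossible for any estimator.

Some questions remain. We obtain the exact constant only when all gaps are at least five and $p\gg\lambda\log(\lambda d)$. We do not know whether the term $\log d$ in Theorem \ref{thm:switch} is needed, and we have not sought a practical value of $K$. When the maximum in \eqref{eq:Pi} occurs only at some $k>1$, our lower bound uses arbitrarily strong signals in the earlier blocks, so the price may be smaller under a bound on the signal-to-noise ratio. Finally, we assume Gaussian noise with known variance.

\appendix
\section{Proofs}

The component of $f$ orthogonal to $\mathcal A_M$ adds the same constant to the risk of every stack, so we ignore it. Let $\xi_k=Y_k^{\mathrm T}z_k-p_k$ and $\xi_B=\sum_{k\in B}\xi_k$. The $\xi_k$ are independent with mean zero. For any multipliers $c$, possibly random, expanding the square gives
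\begin{equation}\label{eq:loss}
\begin{gathered}
\loss(c):=\sum_k|c_kY_k-\theta_k|^2=|\theta|^2+U(c)+2\sum_kc_k\xi_k,\\
U(c)=\sum_k\big\{c_k^2S_k-2c_k(S_k-p_k)\big\}.
\end{gathered}
\end{equation}
Up to a term free of $c$, $U$ is Mallows's criterion. If $c$ is constant on pools and vanishes on those of level at most one, then completing the square on each pool gives
\begin{equation}\label{eq:diff}
\loss(c)-\loss(\hat c)=\sum_k(c_k-\hat c_k)^2S_k+2\sum_k(c_k-\hat c_k)\xi_k.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:lower}}

Take $f\in\mathcal A_M$. Projection onto $\mathcal A_M$ can only reduce the loss, so we may identify $\hat f$ with an estimator $\hat\theta$ of $\theta$. It may also depend on the residuals of the largest model. These are independent of $Y$ with a known law, and they affect nothing below.

Let $k$ attain the maximum in \eqref{eq:Pi}, and put $D=d-d_{k-1}$ and $L=p_kI(\lambda)$. By \eqref{eq:order}, $p_k\ge p/2$. Write $\theta=(\theta',\theta'')$, where $\theta''$ holds the last $D$ coordinates, and split other vectors in the same way. For $A>0$ and $v\ge1$, let $\Pb_{A,v}$ be the joint law under the independent priors $\theta'\sim\mathcal N(0,A\mathbf I)$ and $\theta''\sim\mathcal N(0,(v-1)\mathbf I)$. With $c=1-1/v$, the posterior mean of $\theta''$ is $cY''$, and so
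\begin{equation}\label{eq:bayes}
\E_{A,v}|\hat\theta-\theta|^2\ge\frac{A}{1+A}d_{k-1}+Dc+\rho_{A,v},
\qquad\rho_{A,v}=\E_{A,v}|\hat\theta''-cY''|^2.
\end{equation}
We will let $A\to\infty$, writing $\theta'$ as $\sqrt A$ times a fixed standard normal vector. Then $S_j\to\infty$ almost surely for every $j<k$. Eventually $\hat m\ge k-1$, and $\hat v_k,\dots,\hat v_M$ equal the isotonic fit to blocks $k,\dots,M$ alone. For both $\best$ and $\free$, the loss on the first $k-1$ blocks tends to $|z'|^2$. Both estimators lie within squared distance $\lambda d$ of $Y$, so dominated convergence applies to their losses.

\emph{Step 1: the benchmarks.} The average risk of $(1-c)\hat\mu_{k-1}+c\hat\mu_M$ is $d_{k-1}+Dc$, and this bounds the average of $r_f^*$. For the free stack, on every pool $B$,
\[
\big((1-1/v_B)_+-c\big)^2|Y_B|^2\le D_B(v_B/v-1)^2.
\]
Sum the right side over the pools of the fit to blocks $k,\dots,M$. The result is the squared norm of the projection of $D$ independent $\chi_1^2-1$ variables onto a subcone of the nonincreasing sequences. Enlarging a closed convex cone can only increase the norm of the projection. For i.i.d.\ centered variables, the projection onto the whole monotone cone has expected squared norm equal to their variance times $\sum_{j\le D}1/j$ \citep{soloff}. The limiting average risk of $\free$ is thus at most $d_{k-1}+Dc+2\log(ed)$. By \eqref{eq:bayes}, it suffices to find $v$ with $\liminf_{A\to\infty}\rho_{A,v}\ge\underline\Pi$.

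\emph{Step 2: the constraint.} Let $v=1$. If $\hat m\ge k$, then the loss of $\best$ on the last $D$ coordinates is $S_k+\dots+S_{\hat m}$, which exceeds $\lambda(d_{\hat m}-d_{k-1})$. If $\hat m<k$, that loss is zero. Chernoff's bound with parameter $(1-1/\lambda)/2$ shows that its expectation is at most
\begin{equation}\label{eq:null}
\sum_{j\ge p_k}\E\big[\chi_j^2\one(\chi_j^2>\lambda j)\big]
\le\sum_{j\ge p_k}\lambda je^{-jI(\lambda)}
\le\frac{\lambda p_ke^{-L}}{(1-e^{-I(2)})^2}<50\lambda p_ke^{-L}.
\end{equation}
Dominance and \eqref{eq:bayes} now give $\E_{A,1}|\hat\theta''|^2\le50\lambda p_ke^{-L}\le CLe^{-L}$ for all large $A$.

\emph{Step 3: change of measure.} Fix $0<t<1$ and choose $v$ with $DI(v)=tL$. Then $1<v<\lambda$, and concavity gives
\[
t\Pi\le w:=DG(v)\le4tL.
\]
Let $V=|Y''|^2/v$, which is $\chi^2_D$ under $\Pb_{A,v}$. The likelihood ratio of the data under $\Pb_{A,v}$ against $\Pb_{A,1}$ is $\exp\{tL+(v-1)(V-D)/2\}$. On the event $E=\{(v-1)(V-D)\le(1-t)L\}$ it is at most $e^{(1+t)L/2}$. Hence, for large $A$,
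\[
\E_{A,v}\big[|\hat\theta''|^2\one_E\big]\le CLe^{-(1-t)L/2}.
\]
Next, $|cY''|^2=wV/D$, and weighting the $\chi^2_D$ law by $V/D$ gives the $\chi^2_{D+2}$ law. Since $\E(\chi^2_{D+2}-D)^2\le10D$ and $D(v-1)^2=vw\le4\lambda tL$, Markov's inequality yields
\[
\E_{A,v}\big[|cY''|^2\one_E\big]\ge w\Big(1-\frac{40\lambda t}{(1-t)^2L}\Big)_+
\ge t\Pi\Big(1-\frac{Ct}{(1-t)^2p_k}\Big)_+.
\]
By the triangle inequality in $L^2$,
\[
\liminf_{A\to\infty}\sqrt{\rho_{A,v}}\ge
\Big\{t\Pi\Big(1-\frac{Ct}{(1-t)^2p_k}\Big)_+\Big\}^{1/2}-\big\{CLe^{-(1-t)L/2}\big\}^{1/2}.
\]
A small universal $t$ gives the bound $\Pi/C-C$. If $p_k\ge2$, the choice $t=1-p_k^{-1/3}$ gives $(1-Cp^{-1/3})\Pi$, because $L\le\Pi/2$ and $(1-t)L\ge I(2)p_k^{2/3}$. If $p_k=1$, then $p\le2$ and that bound is trivial. \qed

\subsection*{Proof of Theorem \ref{thm:blend}}

We begin with three lemmas, none of which assumes anything about the gaps. Put
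\[
W=\sum_{k>\hat m}\hat c_k^2S_k=\sum_{B\text{ marginal}}D_BG(v_B).
\]
Applying $G\ge2I$, and Jensen's inequality over the last $d-d_{\hat m}$ coordinates, we get
\begin{equation}\label{eq:W}
2\ell\le W\le\Phi(\ell,d-d_{\hat m})\le4\ell\qquad\text{when }N\ge1.
\end{equation}

\begin{lemma}\label{lem:stein}
\begin{enumerate}
\item[(a)] For every $m$ with $d_m\ge5$,
\[
\E\Big[\one(\hat m=m)\frac{\xi_{J_m}+2}{v_{J_m}}\Big]\ge0.
\qquad\text{Also,}\qquad
\E\Big[\sum_{\text{pools }B:\,v_B>\lambda}\frac{\xi_B+2}{v_B}\Big]\ge0.
\]
\item[(b)] For each value of $(\hat m,N)$, let $\omega\ge0$ be a bounded Lipschitz function of $\ell$ with left derivative $\omega'$ everywhere. Then
\[
\E\Big[\omega\sum_{k>\hat m}\hat c_k\xi_k\Big]\le\E[\omega'W+2N\omega].
\]
\item[(c)] Let $0<s\le1$ and $a_k=(\sqrt{1+s\hat c_k}-1)\one(k>\hat m)$. There is a random variable $H$ with $\E e^H\le M+1$ such that
\[
\frac{sN}{2\lambda}\le H+\sum_ka_k\xi_k+\sum_ka_k^2S_k.
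\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a collection of disjoint runs and an increasing affine map $g$ of $(1,\infty)$ into itself. On the open set where all these runs have level above one, let $\varphi$ multiply each $Y_B$ by $1+a_B=\sqrt{g(v_B)/v_B}$ and leave the other coordinates alone. This map is smooth and injective, with Jacobian $\prod_B(1+a_B)^{D_B-2}g'$. For a Borel subset $\Omega$ of its domain and a function $F\ge0$, a change of variables gives
\begin{equation}\label{eq:cov}
\E\big[F(Y)\one_{\varphi(\Omega)}(Y)\big]=\E\big[F(\varphi(Y))e^H\one_\Omega(Y)\big],
\end{equation}
where
\[
H=\sum_B\Big\{-a_B\xi_B-\frac{a_B^2|Y_B|^2}2+D_B\big(\log(1+a_B)-a_B\big)+\log\frac{g'}{(1+a_B)^2}\Big\}.
\]
The map $\varphi$ preserves the order of the levels of the chosen runs, and it preserves all ratios of levels within each run. These are the quantities that appear in the characterization of pools.

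(a) Take $g(v)=v+t$ with $0<t\le1/2$, and $F=1$. For the first claim, use the single run $J_m$ and $\Omega=\{\hat m=m\}$. For the second, let $\Omega$ be the event that the pools of level above $\lambda$ are exactly the chosen runs. In either case $\varphi(\Omega)\subseteq\Omega$, so $\E[(e^H-1)\one_\Omega]\le0$. At $t=0$ we have $H=0$ and $\partial_tH=-\sum_B(\xi_B+2)/(2v_B)$. On $\Omega$, $|H|/t$ is bounded by a constant multiple of $1+|z|$, with a constant depending on $d$. We may therefore divide by $t$ and let $t\downarrow0$ by dominated convergence. For the second claim, sum over the possible collections of runs.

(b) Let $\Omega$ be the event that $\hat m=m$ and the marginal pools are exactly the chosen runs. Take $g(v)=v-t(v-1)$ with $0<t\le1/2$. This maps $(1,\lambda]$ into itself, so again $\varphi(\Omega)\subseteq\Omega$. Let $F=\omega(\ell)$, with $m$ and $N$ fixed at their values on $\Omega$. By \eqref{eq:cov}, $\E[\{F(\varphi(Y))e^H-F(Y)\}\one_\Omega]\le0$. At $t=0$,
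\[
\partial_t\ell(\varphi(Y))=-\frac W2,\qquad
\partial_tH=\sum_B\Big\{\frac{(1-1/v_B)\xi_B}2-\frac1{v_B}\Big\}.
\]
The chosen levels are bounded by $\lambda$, so we may differentiate as before. Use $\sum_B1/v_B\le N$ and sum over the events $\Omega$.

(c) Use the events $\Omega$ from (b), including those with no marginal pools, and take $g(v)=v+s(v-1)$. This defines $H$ everywhere. For fixed $m$, the images $\varphi(\Omega)$ are disjoint. Indeed, the chosen runs can be recovered from $\varphi(Y)$ as the pools of level above one in the isotonic fit to blocks $m+1,\dots,M$. Summing \eqref{eq:cov} with $F=1$ gives $\E e^H\le M+1$. On a marginal pool, with $c=1-1/v_B$,
\[
D_B\big(\log(1+a_B)-a_B\big)\ge-\frac{a_B^2|Y_B|^2}2,\qquad
\log\frac{1+s}{1+sc}\ge\frac{s(1-c)}{1+s}\ge\frac s{2\lambda}.
\]
Substituting these into $H$ proves the claim.
\end{proof}

Let $\Gamma=1/v_{J_{\hat m}}$ if $d_{\hat m}\ge5$, and $\Gamma=0$ otherwise. Clearly $\E\Gamma>0$. If $d_m\le d-5$, let $k(m)$ be the smallest index with $d_{k(m)}\ge d_m+5$, and put
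\[
\delta_m=\frac1{2\lambda Md}\prod_{j=m+1}^{k(m)}\pi_j.
\]
The product has at most five factors. For other $m$, put $\delta_m=0$. The formula for the chi-squared density and Stirling's bound give
\begin{equation}\label{eq:pi}
\pi_j\ge e^{-p_jI(\lambda)}/(C\lambda p_j).
\end{equation}

\begin{lemma}\label{lem:slack}
For every $\theta$, $\E\Gamma\ge\E\delta_{\hat m}$.
\end{lemma}

\begin{proof}
Fix $m$ with $\delta_m>0$, and write $k=k(m)$ and $b=\lambda d+1$. Let $E$ be the event that all runs ending at $m$ have level above $\lambda$, that $S_j\le b$ for $m<j\le k$, and that $\sum_{j>k}S_j\le b$. Then $\{\hat m=m\}\subseteq E$. Let $E'=E\cap\{S_j>\lambda p_j\text{ for }m<j\le k\}$.

The ratio of a noncentral chi-squared density to the central one is nondecreasing. Hence $\Pb(S_j>\lambda p_j\mid S_j\le b)$ is smallest at $\theta_j=0$, where it is at least $\pi_j$. By independence, $\Pb(E')\ge\Pb(\hat m=m)\prod_{j=m+1}^k\pi_j$.

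On $E'$, every run ending at $k$ has level above $\lambda$, so $\hat m\ge k$. Thus $J_{\hat m}$ lies after block $m$, and $\Gamma\ge5/(6b)\ge1/(2\lambda d)$. It follows that $\E\Gamma\ge M\delta_m\Pb(\hat m=m)$. Average this over $m=0,\dots,M-1$.
\end{proof}

Call $u\in[0,1]^M$ \emph{one-sided} if, for some $m$, it either vanishes for $k\le m$ and is nonincreasing for $k>m$, or vanishes for $k>m$ and is nondecreasing for $k\le m$.

\begin{lemma}\label{lem:dev}
Let $X$ be the supremum of $|\sum_ku_k\xi_k|-\frac14\sum_ku_k^2S_k$ over one-sided $u$ with $\sum_ku_kS_k\le\lambda d$. Then $X\ge0$, and $\Pb(X>C(\kappa+x))\le e^{-x}$ for all $\theta$ and all $x\ge0$.
\end{lemma}

\begin{proof}
There are at most $2M$ nontrivial choices of $m$ and direction, and $\log(2M)\le\kappa$. By a union bound, it suffices to treat one choice and to allow failure probability $3e^{-x}$. Relabel the relevant blocks so that $u_1\ge u_2\ge\cdots$. Put $\nu_k=\E S_k=p_k+|\theta_k|^2$ and $V_k=\nu_1+\dots+\nu_k$. Gaussian integration gives
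\begin{align*}
\E e^{-S_k/2}&=2^{-p_k/2}e^{-|\theta_k|^2/4}\le e^{-\nu_k/4},\\
\log\E e^{t\xi_k}&=\frac{t^2|\theta_k|^2}{2(1-2t)}-\frac{p_k}2\log(1-2t)-tp_k\le2t^2\nu_k\qquad(|t|\le1/4).
\end{align*}
By the first bound and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ville}
V_k\le2(S_1+\dots+S_k)+4x\quad\text{for all }k.
\end{equation}
We work on this event. Summation by parts gives $\sum u_k^2\nu_k\le2\sum u_k^2S_k+4x$.

Let $k^*$ be the last index with $u_k\ge1/(\lambda d^2)$, or zero if there is none. Then $\sum_{k>k^*}u_k^2S_k\le1/d$, so the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{k>k^*}u_k\xi_k\Big|\le|z|/\sqrt d+1.
\]
This is at most $C(1+x)$ with probability at least $1-e^{-x}$. Also, $\sum_{k\le k^*}S_k\le\lambda^2d^3$. By \eqref{eq:ville}, $V_{k^*}<2^{j_0}$ for a deterministic integer $j_0\le C(\kappa+x)$.

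For $0\le j<j_0$, consider the deterministic run $\{k:2^j\le V_k<2^{j+1}\}$, omitting it if it is empty. Let $k_j$ be its first index, and let $\zeta_j$ be the largest absolute value of the sum of the $\xi_k$ over one of its initial segments. Since $\sum_{j:k_j\le k}2^j\le2V_k$, summation by parts gives
\[
\Big|\sum_{k\le k^*}u_k\xi_k\Big|\le\sum_ju_{k_j}\zeta_j,\qquad
\sum_j2^ju_{k_j}^2\le2\sum_ku_k^2\nu_k\le4\sum_ku_k^2S_k+8x.
\]
With $T_j=\sup_{0\le a\le1}(a\zeta_j-2^ja^2/16)$, we conclude that
\[
\Big|\sum_{k\le k^*}u_k\xi_k\Big|\le\frac14\sum_ku_k^2S_k+\frac x2+\sum_jT_j.
\]
The $\nu_k$ in run $j$ sum to less than $2^{j+1}$. The bound on $\E e^{t\xi_k}$ and Doob's inequality therefore give $\Pb(\zeta_j>C(\sqrt{2^jy}+y))\le2e^{-y}$, and so $\Pb(T_j>Cy)\le2e^{-y}$, for all $y\ge0$. The $T_j$ are independent and do not depend on $u$. By Chernoff's bound, their sum is at most $C(j_0+x)$ with probability at least $1-e^{-x}$.
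\end{proof}

We now prove the theorem. Since all gaps are at least five, $J_m$ is block $m$, and $e^{-L_m}=\delta_m/(16M)$ for $m<M$. When $N=0$, set $\omega=0$.

\emph{Dominance.} Summing over the pools of level above $\lambda$,
\[
\loss(\best)-\loss(\stack)=\sum_B\frac{2(\xi_B+2)+D_B-4}{v_B}.
\]
The last such pool has level at most that of its final block, which is $v_{J_{\hat m}}$. Since $D_B\ge5$, Lemma \ref{lem:stein}(a) gives $r_f(\best)-r_f(\stack)\ge\E\Gamma$.

By \eqref{eq:loss}, $\loss(\blend)-\loss(\stack)=-\omega(2-\omega)W+2\omega\sum_{k>\hat m}\hat c_k\xi_k$. By Lemma \ref{lem:stein}(b), the expectation of this difference is at most $\E\Xi$, where
\[
\Xi=\{2\omega'-\omega(2-\omega)\}W+4N\omega.
\]
If $N=0$, then $\Xi=0$. If $N\ge1$ and $\ell\le2N$, then $\omega'=0$ and $\Xi\le8Me^{-L_{\hat m}}=\delta_{\hat m}/2$. If $\ell>2N$, differentiating \eqref{eq:blend} gives $2\omega'\le\omega(2-\omega)(1-\sqrt{2N/\ell})$. In that case \eqref{eq:W} and $\omega\le1$ imply
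\[
\Xi\le-2\omega\sqrt{2N\ell}+4N\omega\le0.
\]
Thus $\E\Xi\le\E\Gamma/2$ by Lemma \ref{lem:slack}, and $r_f(\blend)\le r_f(\best)-\E\Gamma/2$.

\emph{Comparison with the free stack.} The two stacks agree outside $E=\{N\ge1,\ \omega<1\}$. Apply \eqref{eq:diff}, and then Lemma \ref{lem:dev} with $u_k=\sqrt\eta\,\hat c_k\one(k>\hat m)$. This gives
\begin{equation}\label{eq:cost}
r_f(\blend)-r_f(\free)\le(1+\sqrt\eta/2)\,\E[W\one_E]+2\,\E X/\sqrt\eta.
\end{equation}
By \eqref{eq:order}, $\lambda^2\kappa=\eta\lambda p\le C\eta\Pi$. Since $\E X\le C\kappa$, the last term in \eqref{eq:cost} is at most $C\sqrt\eta\,\Pi$. By \eqref{eq:pi},
\[
L_m\le p_{m+1}I(\lambda)+C\kappa\le C\Pi.
\]
On $E$ we have $q<1$, so $\sqrt\ell\le\sqrt{L_{\hat m}}+\sqrt{2N}$. By \eqref{eq:W}, $W\le8L_{\hat m}+16N$ on this event.

Next we bound $N$. In Lemma \ref{lem:stein}(c), the vector $a$ is one-sided with $a_k\le s\hat c_k/2$ and $\sum a_kS_k\le\lambda d$. Lemma \ref{lem:dev} therefore gives $sN/(2\lambda)\le H+X+s^2W/2$. Choose $s=\sqrt\eta/(32\lambda)$. On $E$,
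\[
N\le\frac{\sqrt\eta}4L_{\hat m}+\frac N2+\frac{64\lambda^2}{\sqrt\eta}(H_++X).
\]
Since $\E H_+\le\log(M+2)\le\kappa$, it follows that $\E[N\one_E]\le C\sqrt\eta\,\Pi$.

Finally, $\Phi(\cdot,D)$ is increasing with slope at most $4$. By \eqref{eq:W} and \eqref{eq:Pi}, on $E$,
\[
W\le\Pi+C\big(\kappa+\sqrt{N\Pi}+N\big).
\]
Jensen's inequality gives $\E[W\one_E]\le(1+C\eta^{1/4})\Pi$, and \eqref{eq:cost} completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:switch}}

Write $\Lambda=\lambda p+\log d$, so that $\Lambda\ge\max\{2,\kappa\}$, and let $E=\{Q>K\Lambda\}$. Until $K\ge6$ is chosen, constants do not depend on it.

\emph{Step 1: the default.} If $d_{\hat m}\ge5$ and $J=J_{\hat m}$, then
\[
\loss(\best)-\loss(\safe)=\frac{2Y_J^{\mathrm T}z_J-1}{|Y_J|^2}=\frac{2(\xi_J+2)+2D_J-5}{D_Jv_J}.
\]
Since $D_J\ge5$, Lemma \ref{lem:stein}(a) gives $r_f(\safe)\le r_f(\best)-\E\Gamma$. Since $v_J>1$, the displayed difference is at most $2\max_i|z_i|+1$ in absolute value, where $i$ ranges over coordinates.

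The multipliers of $\best$ and $\free$ differ by $1/\hat v_k$ for $k\le\hat m$ and by $-\hat c_k$ for $k>\hat m$. Up to sign, each of these two parts is a one-sided vector $u$ with $\sum u_kS_k\le\lambda d$. By \eqref{eq:diff} and Lemma \ref{lem:dev},
\begin{equation}\label{eq:sandwich}
\frac Q2-X'\le\loss(\safe)-\loss(\free)\le\frac{3Q}2+X',
\qquad X'=4X+2\max_i|z_i|+1.
\end{equation}
The variable $X'$ satisfies a tail bound of the same form as $X$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:harm}
r_f(\switch)-r_f(\safe)\le\E\big[(X'-K\Lambda/2)_+\one_E\big]\le e^{(C-K/C)\Lambda}\sqrt{\Pb(E)}.
\end{equation}
The saving $\E\Gamma$ can be arbitrarily small for strong signals, so we must compare it with $\sqrt{\Pb(E)}$. Let $J_M$ consist of blocks $j^*+1,\dots,M$, and put $h=|\theta_{J_M}|^2$.

\emph{Step 2: $\E\Gamma\ge e^{-C\Lambda}/(1+h)$.} By \eqref{eq:pi}, $\delta_m\ge e^{-C\Lambda}$ for $m\le j^*$. If $\Pb(\hat m\le j^*)\ge1/2$, the claim follows from Lemma \ref{lem:slack}.

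Otherwise, consider the events $\{\hat m>j^*\}$ and $\{S_k>\lambda p_k\text{ for all }k>j^*\}$. Together they imply $\hat m=M$. The first says that some $i>j^*$ has $\sum_{j<k\le i}(S_k-\lambda p_k)>0$ for all $j\le j^*$. Both are therefore increasing in the independent variables $S_k$, and so they are positively correlated by Harris's inequality. The second involves at most five blocks and has probability at least $\prod_{k>j^*}\pi_k$. Hence $\Pb(\hat m=M)\ge e^{-C\Lambda}$. By the Cauchy--Schwarz inequality,
\[
\E\Gamma\ge\E\Big[\frac{\one(\hat m=M)}{|Y_{J_M}|^2}\Big]\ge\frac{\Pb(\hat m=M)^2}{d+h}\ge\frac{e^{-C\Lambda}}{1+h}.
\]

\emph{Step 3: $\sqrt{\Pb(E)}\le e^{C\Lambda}/(1+h)$.} We have $Q=\sum_{k\le\hat m}p_k/\hat v_k+W$, and each coordinate contributes at most $\lambda$ to this expression. Suppose $|Y_{J_M}|^2>\lambda d^2$. Taking $i=M$ in \eqref{eq:iso} shows that $\hat v_k>\lambda d$ for $k\le j^*$. Since $D_{J_M}\le p+4$, we get $Q\le1+\lambda(p+4)\le6\Lambda$. Thus $E$ implies $|Y_{J_M}|^2\le\lambda d^2$.

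If $h>4\lambda d^2$, this forces the component of $z$ along $\theta_{J_M}$ to exceed $\sqrt h/2$ in absolute value. By the fourth moment bound, that has probability at most $48/h^2$. If $h\le4\lambda d^2$, we use $\Pb(E)\le1$. In both cases $\sqrt{\Pb(E)}\le C\lambda d^2/(1+h)$, which proves the claim.

\emph{Step 4: conclusion.} By Steps 2 and 3, the right side of \eqref{eq:harm} is at most $e^{(C-K/C)\Lambda}\,\E\Gamma$. For a large universal $K$, this is at most $\E\Gamma/2$. Step 1 then gives $r_f(\switch)\le r_f(\best)-\E\Gamma/2$. Finally, \eqref{eq:sandwich} gives
\[
r_f(\switch)-r_f(\free)\le\tfrac32K\Lambda+\E X'\le C\Lambda. \tag*{\qed}
\]

\subsection*{Proof of Proposition \ref{prop}}

(i) The bound for $\best$ is \eqref{eq:null} with $k=1$. The multipliers $c$ of either stack minimize $U$ along the ray $\{tc:t>0\}$, since scaling does not change the number of nonzero weights. Hence $\sum c_k^2S_k=-U(c)$, and this is the loss at $\theta=0$. Let $T_k=S_1+\dots+S_k$. Comparing with the best nonnegative multiple of a single model gives
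\[
-U(c)\ge\max_{k\le M}\frac{(T_k-d_k)_+^2}{T_k}-4.
\]
By the law of the iterated logarithm, the right side tends to infinity almost surely. Fatou's lemma proves the claim.

(ii) The squared coordinates of $Y$ are i.i.d.\ with mean $v<\lambda$ and have an exponential moment. If $d_{\hat m}=j>0$, then the first $j$ of them sum to more than $\lambda j$. Chernoff's bound gives $\E d_{\hat m}=O(1)$. An estimator with values in $\mathcal A_{\hat m}$ has loss at least $(v-1)(d-d_{\hat m})$, which proves the first claim.

The stack $(1-1/v)\hat\mu_M$ has risk $(v-1)d/v$. Since $\hat c$ minimizes $U$, the identity \eqref{eq:loss}, summation by parts and Doob's inequality give the standard bound (cf.\ \citealp{beran})
\[
r_f(\free)-r_f^*\le2\,\E\max_k|\xi_1+\dots+\xi_k|\le4\sqrt{|\theta|^2+2d}=O(\sqrt d).
\]
The second claim now follows from Theorem \ref{thm:switch}. \qed

\end{document}
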